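\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\pr{\operatorname{pr}}
\def\KL{\operatorname{KL}}
\def\tr{\operatorname{tr}}
\def\T{{\mathrm T}}
\def\F{\mathsf F}
\def\PP{\mathbb P}

\title{Optimal screening with unknown shared kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much is gained by sharing kernels when many variables are screened for a difference between two groups. There are $M$ independent variables and $N$ subjects per group. All densities are bounded mixtures of the same $K$ unknown kernels on $[0,1]^d$, and group differences have H\"older smoothness $s$. We find the minimax $L^2$ separation, up to constant factors, as a joint function of $N$, $M$, $K$, the level and the leverage of the variable tested. At a fixed level and with leverage of order $K$, sharing does not improve the rate if $M\le K^2$. For larger $M$ it multiplies the effective sample size by $M^{1/2}/K$, until the parametric rate is reached. A conditional Bayes factor, computable in polynomial time, attains the rate. It controls false discoveries under any distribution and any dependence between variables, and its power guarantee extends to kernels that are only approximately shared. Finally, take bounded $K$ and leverage, smooth densities bounded away from zero, and level $e^{-t}$ with $1\ll t\ll N$. We show that the Neyman--Pearson detection boundary for known densities can be attained, including its constant, when $M$ is of larger order than $(N/t)^{d/(2s)}/t$, and cannot be attained uniformly when $M$ is of smaller order.
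\end{abstract}

\noindent\emph{Some key words}: Borrowing information; E-value; False discovery rate; Minimax testing; Misspecification; Multiple testing; Two-sample problem.

\section{Introduction}

\subsection{Motivation}

Genomic studies routinely compare two groups of subjects at thousands of variables. Methylation arrays are a typical case. The measurements at a site are often skewed or multimodal, which makes a parametric test hard to justify, yet the same few shapes recur from site to site. \citet{LD} proposed to exploit this by writing the density of variable $m$ in group $i$ as
\begin{equation}\label{model}
f_m^{(i)}=\sum_{k=1}^K\pi_{mk}^{(i)}f_k\qquad(m=1,\ldots,M;\ i=0,1),
\end{equation}
with one dictionary $f_1,\ldots,f_K$ for the whole array, and then testing
\[
H_{0m}:f_m^{(0)}=f_m^{(1)}\quad\text{against}\quad H_{1m}:f_m^{(0)}\ne f_m^{(1)}.
\]
In their simulations the error falls when the dictionary is estimated jointly from many variables. Their theory, however, treats one variable and a fixed dictionary. It does not say how large the gain from sharing can be, how many variables it requires, or whether it outweighs the cost of multiplicity.

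We answer these questions without assuming any parametric form for the kernels. Suppose that the variables are independent, that their densities on $[0,1]^d$ are bounded, and that group differences have smoothness $s$. With $N$ subjects per group and a fixed level, the smallest $L^2$ difference that can be detected from one variable alone has order $N^{-2s/(4s+d)}$. For a variable of typical leverage, defined in Section~\ref{sec:model}, we show that sharing changes this order to
\[
\min\Big\{N^{-2s/(4s+d)},\ \ K^{1/4}N^{-1/2}+(NM^{1/2}/K)^{-2s/(4s+d)}\Big\}.
\]
The other variables help even if none of them differs between the groups, because variation from one variable to another reveals the directions in which the groups can differ.

Theorem~\ref{thm:rate} gives the full rate, including its dependence on the level, with no logarithmic gap between the upper and lower bounds. Theorem~\ref{thm:adapt} treats adaptation and misspecification, and leads to the optimal rate under false discovery rate control for fixed $K$ and leverage. Theorem~\ref{thm:oracle} identifies, under further regularity, the number of variables at which a nonparametric screen reaches the detection boundary of a test that knows both densities. The upper bounds are attained by a new procedure. We do not claim that the posterior of \citet{LD} attains them.

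\subsection{Related work}

The rate for a single variable goes back to \citet{Ingster}; for two-sample versions see \citet{APS} and \citet{KBW}. \citet{AP} test the components of mixtures with known, varying weights. Nonparametric Bayes tests such as those of \citet{MW} and \citet{Holmes} treat each variable separately, and so are subject to the single-variable lower bound.

The closest minimax results concern likelihood-free testing. \citet{GP} find the trade-off between the size of a test sample and the size of labelled samples from two candidate densities, and \citet{GHP} add the dependence on the error probability. For fixed $K$ and level, our rate is the one their trade-off gives with $MN$ labelled observations. In our problem no observation is labelled by its kernel and the weights are unknown. We show that this costs only a constant factor when $K$ and the leverage are bounded, and we find the additional threshold that appears when they grow. \citet{Liu} learn two-sample tests from related testing tasks, and bound the loss in an approximate power criterion. Rates for estimating shared structure are given by \citet{FKS} for mixture components and by \citet{CCK} for subspaces. To our knowledge, the separation rate for screening under (\ref{model}) has not been determined before.

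Several of our tools are borrowed. Spectral methods that remove the diagonal noise from the Gram matrix of a very rectangular array appear in \citet{FP}, and the relevant singular subspace rates in \citet{CZ}. Learning a contrast on one part of the data and studentizing it on another follows \citet{SKR} and \citet{KR}, and calibration by symmetry follows \citet{Efron}. Multiplicity is handled by the e-value procedure of \citet{WR}. The universality theorem of \citet{BvH} removes logarithmic factors from our noise bounds. The lower bounds use Ingster's perturbations, combined in one case with a second moment calculation familiar from spiked matrix models \citep{PWBM}.

\section{Model}\label{sec:model}

\subsection{Mixtures with unknown shared kernels}

We observe $x_{mu}^{(i)}\in[0,1]^d$, with density $f_m^{(i)}$, for variables $m=1,\ldots,M$ and subjects $u=1,\ldots,N$ in groups $i=0,1$. Subjects are independent, and identically distributed within each group. Except in Proposition~\ref{prop:valid}, the variables are also independent. Write $\Delta_m=f_m^{(1)}-f_m^{(0)}$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function, the Euclidean norm of a vector and the operator norm of a matrix.

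Fix $s>0$, $R\ge2$ and $b\ge2$. Let $\mathcal H$ be the class of functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $R$, and whose derivatives of that order are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $R$. Let $\mathcal P_K$ be the set of arrays $(f_m^{(i)})$ that have the form (\ref{model}) and satisfy $f_m^{(i)}\le b$ and $\Delta_m\in\mathcal H$ for all $m$ and $i$. The kernels and weights are otherwise arbitrary.

A variable can benefit from the others only if its group difference is reflected in their densities. To measure this, put $\F a=\sum_{l,i}a_{li}f_l^{(i)}$ for $a\in\mathbb R^{2M}$, and define the leverage
\[
\kappa_m=\min\{M\|a\|^2:\F a=\Delta_m\}.
\]
It plays the role of incoherence in matrix completion \citep{CR}. Let $H$ project $\mathbb R^{2M}$ onto the orthogonal complement of the null space of $\F$. Then $\kappa_m=M\|H(e_{m1}-e_{m0})\|^2$, where the $e_{mi}$ are coordinate vectors. Since $H$ has rank at most $K$,
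\begin{equation}\label{lev}
\kappa_m\le2M,\qquad M^{-1}\sum_{m=1}^M\kappa_m\le2K.
\end{equation}
We therefore regard leverage of order $K$ as typical. When the weights are drawn from a common distribution, no assumption on leverage is needed; see Corollary~\ref{cor:random}.

A screening rule has level $\alpha$ if its expected number of false discoveries is at most $\alpha M$ throughout $\mathcal P_K$. Fix $0<\beta\le1/2$. The minimax separation $\epsilon_*=\epsilon_*(N,M,K,\kappa,\alpha)$ is the infimum of those $\epsilon$ for which some rule of level $\alpha$ satisfies
\[
\pr(\text{variable $m$ is discovered})\ge1-\beta
\]
for every array in $\mathcal P_K$ and every $m$ with $\kappa_m\le\kappa$ and $\|\Delta_m\|\ge\epsilon$.

\subsection{A conditional Bayes factor for screening}\label{sec:proc}

The procedure estimates the span of the dictionary, uses it to estimate each $\Delta_m$, and tests in the estimated direction on new subjects. It does not require the individual kernels to be identifiable.

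Fix an integer $\bar s\ge s$. At resolution $j\ge0$, partition $[0,1]^d$ into $2^{jd}$ equal cubes. Let $\phi=(\phi_1,\ldots,\phi_D)^\T$ be the orthonormal basis of rescaled Legendre polynomials of degree less than $\bar s$ on these cubes, so that $D=D_j\asymp2^{jd}$. For $N\ge5$, form five folds of $n=\lfloor N/5\rfloor$ subjects in each group. For $h=1,\ldots,4$, let $Y_h$ be the $2M\times D$ matrix whose row $(m,i)$ is $n^{-1/2}\sum_{u}\phi(x_{mu}^{(i)})^\T$, the sum being over fold $h$.

Given a rank $r$, define an orthogonal projection $P$ on $\mathbb R^D$, common to all variables, as follows.
\begin{enumerate}
\item[(i)] If $r\ge D$, take $P=I$.
\item[(ii)] If $r<D\le2M$, project onto the leading $r$ left singular vectors of $Y_1^\T Y_2$.
\item[(iii)] Otherwise, let $Q$ project onto the leading $\min(r,2M)$ left singular vectors of $Y_1Y_2^\T$, and let $P$ project onto the row space of $QY_3$.
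\end{enumerate}
Let $\hat\delta_m^\T$ be row $(m,1)$ minus row $(m,0)$ of $Y_4$, and estimate $\Delta_m$ by $w_m=n^{-1/2}\phi^\T P\hat\delta_m$. For $u$ in the fifth fold put $z_u=w_m(x_{mu}^{(1)})-w_m(x_{mu}^{(0)})$. With $\varphi$ the standard normal density, define
\begin{equation}\label{bf}
B_m(j,r)=\int\prod_u\big\{1+\tanh(\nu z_u/\|z\|)\big\}\varphi(\nu)\,d\nu,
\end{equation}
and set $B_m(j,r)=1$ if $z=0$. This is a Bayes factor for the order within the pairs $(x_{mu}^{(0)},x_{mu}^{(1)})$, conditional on the unordered pairs and on the first four folds. Its alternative is $f_m^{(1)}/f_m^{(0)}\propto\exp(2\nu w_m/\|z\|)$, with a normal prior on $\nu$.

To avoid choosing $j$ and $r$, let $B_m$ be the average of $B_m(j,2^k)$ over $j,k\ge0$ with $2^{jd}\le MN^2$ and $2^k<2D_j$, using weights $\omega_{jk}\propto(j+1)^{-2}(k+1)^{-2}$. Computing it requires singular value decompositions of matrices of polynomial size and one-dimensional integrals.

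\begin{proposition}\label{prop:valid}
Under $H_{0m}$, both $B_m(j,r)$ and $B_m$ have expectation one, whatever the distributions and whatever the dependence between variables. Hence $\pr(B_m\ge1/\alpha)\le\alpha$. Moreover, order the Bayes factors as $B_{(1)}\ge\cdots\ge B_{(M)}$ and discover the largest $k^*$ of them, where $k^*=\max\{k:B_{(k)}\ge M/(qk)\}$, or $k^*=0$ if there is no such $k$. Then the false discovery rate is at most $q$. The same conclusions hold for $B_m(j,r)$.
\end{proposition}

Below, $c$ and $C$ denote positive constants that depend only on $(d,s,\bar s,R,b,\beta)$ unless stated otherwise. All proofs are in the Appendix.

\section{Separation rates}\label{sec:rates}

Let $\gamma=2s/(4s+d)$, and define
\[
\rho_0(t)=\frac tN+\Big(\frac t{N^2}\Big)^{\gamma},\qquad
\rho_1(t)=\frac{t+(Kt)^{1/2}}N+\Big\{\frac{\kappa(\kappa+t)}{MN^2}\Big\}^{\gamma}.
\]

\begin{theorem}\label{thm:rate}
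Let $N,M\ge1$, $2\le K\le\kappa$, $0<\alpha\le1/8$ and $t=\log(1/\alpha)$. Then
\[
c\min\{1,\rho_0(t),\rho_1(t)\}\ \le\ \epsilon_*^2\ \le\ C\min\{1,\rho_0(t),\rho_1(t)\}.
\]
Among rules whose decision for each variable uses only the data on that variable, the squared minimax separation has order $\min\{1,\rho_0(t)\}$.
\end{theorem}

The first term of $\rho_1$ is the cost of testing in $K$ dimensions. The second is the cost of learning the dictionary, and it has two sources. The part involving $\kappa t$ would remain even if the weights of all other variables were revealed. The part involving $\kappa^2$ arises because they are not. At a fixed level, this second part prevents any gain in rate until $M$ exceeds $\kappa^2$.

For a dictionary of fixed size the rate simplifies. Define
\[
M_*=t^{-1}(N/t)^{d/(2s)}.
\]

\begin{corollary}\label{cor:fixed}
In the setting of Theorem~\ref{thm:rate}, with constants that also depend on $K$ and $\kappa$,
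\begin{equation}\label{fixed}
\epsilon_*^2\asymp\min\Big[1,\ \frac tN+\Big(\frac t{MN^2}\Big)^\gamma\Big]=\min\Big[1,\ \frac tN\Big\{1+\Big(\frac{M_*}M\Big)^\gamma\Big\}\Big].
\end{equation}
\end{corollary}

It follows that sharing can more than repay the cost of multiplicity. Take $M=N^a$ with $a>0$, and the Bonferroni level $\alpha=1/(8M)$. Then $\epsilon_*^2\asymp N^{-1}\log N+(N^{-2-a}\log N)^\gamma$. This is smaller, by a power of $N$, than the rate $N^{-2\gamma}$ for a single variable tested with no adjustment at all.

The rate (\ref{fixed}) does not rely on an unfavourable choice of weights.

\begin{remark}\label{rem:weights}
Let $K=2$, and let the weights be fixed or drawn from any distribution, for instance a Dirichlet distribution. For every test of $H_{0m}$ with size at most $\alpha\le1/8$ on $\mathcal P_2$, there are kernels $f_1,f_2\in\mathcal H$, with $\|f_1-f_2\|^2$ of order (\ref{fixed}), for which the probability of rejection is less than $1/2$.
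\end{remark}

\section{Adaptation and misspecification}\label{sec:mis}

We now drop (\ref{model}). Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the operator $\Sigma=M^{-1}\F\F^*$ on $L^2$, so that $\lambda_{K+1}=0$ when $K$ kernels are shared exactly.

\begin{theorem}\label{thm:adapt}
Let the densities be bounded by $b$ and otherwise arbitrary, with $\Delta_m\in\mathcal H$. Let $N\ge5$, $\alpha\le1/8$ and $t=\log(\alpha^{-1}\log N)$. Then $\pr(B_m\ge1/\alpha)\ge1-\beta$ under either of the following conditions:
\begin{enumerate}
\item[(a)] $\|\Delta_m\|^2\ge C\rho_0(t)$;
\item[(b)] $\|\Delta_m\|^2\ge C\{\rho_1(t)+\eta^2\}$ for some $1\le K\le\kappa$, $\eta\ge0$ and $a\in\mathbb R^{2M}$ such that
\begin{equation}\label{approx}
M\|a\|^2\le\kappa,\qquad\|\Delta_m-\F a\|\le\eta,\qquad\kappa\lambda_{K+1}\le\eta^2.
\end{equation}
\end{enumerate}
Each statement also holds with $t=\log(1/\alpha)$ for a single $B_m(j,r)$, where $(j,r)$ depends only on $N$, $M$, $K$, $\kappa$, $\alpha$ and the fixed constants.
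\end{theorem}

Thus $B_m$ attains the rate of Theorem~\ref{thm:rate} without knowledge of $K$, $\kappa$ or $s\le\bar s$, apart from a term $\log\log N$ added to $t$. Terms of this kind are familiar in adaptive testing \citep{Spok}. Here the term has no effect on the rate once $\alpha\le1/\log N$, as is usual in screening. Part (a) shows that $B_m$ keeps the single-variable rate, with the same addition, when nothing is shared.

The conditions (\ref{approx}) hold automatically, with high probability, when the variables are sampled from a population.

\begin{corollary}\label{cor:random}
Let $G$ be any distribution on densities bounded by $b$. Suppose that the pairs $(f_l^{(0)},f_l^{(1)})$ are independent over $l$ and that both members of each pair have law $G$. Let $\eta_K^2$ be the infimum, over $K$-dimensional subspaces $V$ of $L^2$, of the mean squared distance from $f\sim G$ to $V$. Then for every $K\ge1$, with $N$, $\alpha$ and $t$ as in Theorem~\ref{thm:adapt} and $\rho_1$ evaluated at $\kappa=K$,
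\[
\pr\big[\Delta_m\in\mathcal H,\ \ \|\Delta_m\|^2\ge C\{\rho_1(t)+\eta_K^2\},\ \ B_m<1/\alpha\big]\le2\beta.
\]
\end{corollary}

The pairs need not be identically distributed, so the bound holds conditionally on which hypotheses are true, however rare the alternatives are. The generative model of \citet{LD} has $\eta_K=0$. Under misspecification, the only price is the approximation error of the best $K$-dimensional dictionary.

The rate is also optimal when errors are measured by the false discovery rate.

\begin{corollary}\label{cor:fdr}
Fix $2\le K\le\kappa$ and $q,\beta\in(0,1/6]$, and let $1\le S\le M/16$. Consider the arrays in $\mathcal P_K$ with exactly $S$ non-null variables, each having $\kappa_m\le\kappa$ and $\|\Delta_m\|\ge\epsilon$. Require a rule to have, on all such arrays, false discovery rate at most $q$ and expected proportion of non-null variables missed at most $\beta$. The infimum of those $\epsilon^2$ for which this is possible has order (\ref{fixed}) with $t=\log(M/S)$. It is attained by the rule in Proposition~\ref{prop:valid} applied to a suitable $B_m(j,r)$.
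\end{corollary}

\section{Comparison with the oracle test}\label{sec:oracle}

Corollary~\ref{cor:fixed} shows that $M_*$ variables suffice for the parametric rate. With more variables, even the constant can be recovered. The relevant distance is
\[
\chi_m^2=\int\frac{\Delta_m^2}{f_m^{(0)}+f_m^{(1)}}.
\]
Fix $2\le K\le\kappa$. Call a sequence of arrays in $\mathcal P_K$, each with a designated variable $m$, regular if $\kappa_m\le\kappa$ and if $f_m^{(0)}$ and $f_m^{(1)}$ belong to $\mathcal H$ and are bounded below by $1/b$.

\begin{theorem}\label{thm:oracle}
Let $M$ and $\alpha$ vary with $N\to\infty$, in such a way that $t=\log(1/\alpha)\to\infty$ and $t/N\to0$. Fix $0<\tau<1$.
\begin{enumerate}
\item[(a)] If $M/M_*\to\infty$, there are tests of $H_{0m}$, with size at most $\alpha$ under all distributions, whose power tends to one along every regular sequence with $N\chi_m^2\ge(2+\tau)t$.
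\item[(b)] For any $M$, along every regular sequence with $N\chi_m^2\le(2-\tau)t$, every test with size at most $\alpha$ on $\mathcal P_K$ has power tending to zero. This holds even if the test is designed with knowledge of the sequence.
\item[(c)] If $M/M_*\to0$, then for any rules of level $\alpha$ there is a regular sequence with $N\chi_m^2/t\to\infty$ along which the power is less than $1/2$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) apply to each regular sequence of alternatives, and not only to the least favourable ones. Beyond $M_*$ variables, ignorance of the densities therefore has no first-order effect on the detection boundary. For univariate Lipschitz densities, $M_*=N^{1/2}/t^{3/2}$.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:valid}}

\begin{proof}
The fifth fold is independent of $w_m$. Under $H_{0m}$ its pairs are independent and each pair is exchangeable. Hence, given $w_m$ and the $|z_u|$, the signs of the nonzero $z_u$ are independent and uniform. Since $\tanh$ is odd, the product in (\ref{bf}) has conditional mean one for every $\nu$. Averaging preserves this, and Markov's inequality gives the size. \citet{WR} prove that the stated rule has false discovery rate at most $q$, under arbitrary dependence, for any nonnegative statistics whose null expectations are at most one.
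\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:lower}

The upper bounds follow from Proposition~\ref{prop:valid}, the last assertion of Theorem~\ref{thm:adapt} with $\eta=0$, and the trivial bound $\epsilon_*\le R$. The test used for Theorem~\ref{thm:adapt}(a) has $P=I$, so it uses only variable $m$. It remains to prove the lower bounds.

Fix an infinitely differentiable $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$, $|\psi|\le1$ and $c_\psi=\int\psi^2>0$. In this subsection $D=2^{jd}$, and $\psi_k$ is $\psi$ with its argument rescaled to the $k$th of the $D$ cubes. For $v\in\{-1,1\}^D$ put $g_v=\sum_kv_k\psi_k$, so that $\int g_vg_{v'}=c_\psi v^\T v'/D$.

Given an amplitude $\theta$, call $D$ admissible if $\theta D^{s/d}\le c_1$. Here $c_1\le1/4$ is small enough that, for admissible $D$, both $yg_v$ and $1+yg_v$ lie in $\mathcal H$ whenever $|y|\le2\theta$. We always take $\theta\le c_1$, and then the largest admissible $D$ is at least $c\theta^{-d/s}$. We repeatedly use the inequality $\KL(\PP_1\|\PP_0)\le\log E_{\PP_0}\{(d\PP_1/d\PP_0)^2\}$.

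\begin{lemma}\label{lem:known}
Let $f_l^{(i)}=1+y_{li}g_v$, where the $|y_{li}|\le1/2$ are fixed and $v$ is uniform. Let $\PP_1$ be the marginal law of the data, and let $\PP_0$ be the law obtained on replacing $y_{m0}$ and $y_{m1}$ by zero. With $\Gamma_m=y_{m0}^2+y_{m1}^2$ and $\Gamma=\sum_{l,i}y_{li}^2$,
\[
\KL(\PP_1\|\PP_0)\le\min(N\Gamma_m,\ 2N^2\Gamma_m\Gamma/D).
\]
\end{lemma}

\begin{proof}
The data $X_{-m}$ on the other variables have the same law under $\PP_0$ and $\PP_1$. Their likelihood factorizes over the cubes, so given $X_{-m}$ the $v_k$ are independent, with means $\mu_k$ say. Let $v$ and $v'$ be independent draws from this conditional law. The second moment bound, applied conditionally, and $1+x\le e^x$ give
\[
\KL(\PP_1\|\PP_0)\le E\log E\{\exp(c_\psi N\Gamma_mv^\T v'/D)\mid X_{-m}\}.
\]
This is at most $N\Gamma_m$. By Hoeffding's lemma it is also at most
\[
\frac{N\Gamma_m}D\sum_kE\mu_k^2+\frac{N^2\Gamma_m^2}{2D}.
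\]
Write $I$ for mutual information. Pinsker's inequality, prior independence of the $v_k$, and comparison with uniformly distributed data give in turn
\[
\tfrac12\sum_kE\mu_k^2\le\sum_kI(v_k;X_{-m})\le I(v;X_{-m})\le N(\Gamma-\Gamma_m).
\]
The result follows.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Suppose that a rule of level $\alpha$ has power at least $1/2$ at separation $c_\psi^{1/2}\theta$. Each construction below specifies a prior on arrays in which every variable is null, with marginal law $\PP_0$, and a set of at least $M/2$ candidate variables. Some candidate $m$ is then discovered with $\PP_0$-probability at most $2\alpha$. The alternative $\PP_1$ adds $\theta g_v$ to $f_m^{(1)}$, with $v$ uniform. Provided that $\kappa_m\le\kappa$ under this alternative, the data processing inequality gives
\begin{equation}\label{need}
\KL(\PP_1\|\PP_0)\ge\tfrac12\log\frac1{8\alpha(1-2\alpha)}\ge ct.
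\end{equation}
We contradict (\ref{need}) when $\theta^2$ is a small multiple of $\min(1,\psi_*)$, where $\psi_*$ is any one of
\begin{equation}\label{four}
\frac tN,\qquad\min\Big\{\Big(\frac t{N^2}\Big)^\gamma,\frac{(Kt)^{1/2}}N\Big\},\qquad
\Big\{\frac{\min(t,\kappa t/M)}{N^2}\Big\}^\gamma,\qquad
\Big\{\frac{\min(t,\kappa^2/M)}{N^2}\Big\}^\gamma.
\end{equation}
This suffices, because the sum of these four quantities is at least $\min(\rho_0,\rho_1)$.

\emph{Known kernels.} Let $D$ be admissible with $4D-2\le K$. Take the $2D$ kernels that equal $D(1\pm\psi_k)$ on the $k$th cube and vanish elsewhere. Their mixtures include every $1+\sum_ky_k\psi_k$ with $|y_k|\le1$. Let $h_1,h_2,\ldots$ cycle through the $2D$ rows of a Hadamard matrix of order $D$ and its negative, and put $f_l^{(0)}=f_l^{(1)}=1+\theta g_{h_l}$. Every variable is a candidate.

If $M<2D$, then $\kappa_m\le2M\le K$ by (\ref{lev}). Otherwise let $M'\ge M/2$ be the largest multiple of $2D$ not exceeding $M$. Since $\sum_{l\le M'}h_l=0$ and $\sum_{l\le M'}h_lh_l^\T=M'I$, we have $\theta g_v=\sum_{l\le M'}(h_l^\T v/M')f_l^{(0)}$. Hence $\kappa_m\le MD/M'\le2D\le K$. Because $f_m^{(0)}\ge1/2$,
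\[
\KL(\PP_1\|\PP_0)\le\log E\Big(1+\theta^2\sum_kv_kv_k'\int\frac{\psi_k^2}{f_m^{(0)}}\Big)^N
\le D\log\cosh\frac{2N\theta^2}D\le\min\Big(2N\theta^2,\frac{2N^2\theta^4}D\Big).
\]
Taking $D=1$ deals with the first quantity in (\ref{four}). Taking the largest permitted $D$, which is at least $c\min(K,\theta^{-d/s})$, deals with the second.

\emph{Unknown kernels and known weights.} Let $D$ be the largest admissible value, and take the two kernels $1\pm2\theta g_v$. Put $M'=\lfloor M/2\rfloor$ and $\vartheta=(6/\kappa)^{1/2}\theta\le2\theta$. For signs $\xi_l$, the null array is
\begin{equation}\label{array}
f_l^{(0)}=f_l^{(1)}=1+\xi_l\vartheta g_v\quad(l\le M'),\qquad f_l^{(0)}=f_l^{(1)}=1\quad(l>M').
\end{equation}
The candidates are the variables $m>M'$, and the alternative uses the same $v$. If $M=1$, then $\kappa_m\le2$. If $M\ge2$, then
\[
\theta g_v=\frac\theta{\vartheta M'}\sum_{l\le M'}\xi_l\big(f_l^{(0)}-f_{M'+l}^{(0)}\big),
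\]
so $\kappa_m\le2M\theta^2/(M'\vartheta^2)\le\kappa$. With all $\xi_l=1$, Lemma~\ref{lem:known} gives
\[
\KL(\PP_1\|\PP_0)\le CN^2\theta^{4+d/s}(1+M/\kappa).
\]
This deals with the third quantity in (\ref{four}).

\emph{Unknown kernels and unknown weights.} Use (\ref{array}) with independent uniform signs $\xi_l$, and let $\PP_*$ be the law under which all observations are uniform. The ratio $d\PP_0/d\PP_*$ depends only on the variables $l\le M'$, whose joint law is the same under $\PP_0$ and $\PP_1$. Therefore
\[
\KL(\PP_1\|\PP_0)=\KL(\PP_1\|\PP_*)-\KL(\PP_0\|\PP_*)\le\log E_{\PP_*}\{(d\PP_1/d\PP_*)^2\}.
\]
Let $(v',\xi')$ be an independent copy of $(v,\xi)$, and put $Z=\xi^\T\xi'$. The second moment is at most
\begin{align*}
E\exp\Big\{\frac{c_\psi Nv^\T v'}D(\theta^2+2\vartheta^2Z)\Big\}
&\le E\exp\Big\{\frac{N^2(\theta^2+2\vartheta^2Z)^2}{2D}\Big\}\\
&\le\exp\Big(\frac{N^2\theta^4}D\Big)\Big(1-\frac{8N^2\vartheta^4M'}D\Big)^{-1/2},
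\end{align*}
where the last step uses $E\exp(xZ^2)\le(1-2xM')^{-1/2}$ for $0\le2xM'<1$. Suppose that $N^2\theta^{4+d/s}$ is at most a small multiple of $\min(t,\kappa^2/M)$. Then $N^2\theta^4/D$ is a small multiple of $t$ and $N^2\vartheta^4M'/D$ is small. As $t\ge2$, this contradicts (\ref{need}) and deals with the fourth quantity.

Finally, suppose that the decision for $m$ uses only variable $m$. Then (\ref{need}) holds for the marginal laws of that variable's data under (\ref{array}) and its alternative. By Lemma~\ref{lem:known} with $\Gamma=\Gamma_m=\theta^2$, their divergence is at most $\min(N\theta^2,CN^2\theta^{4+d/s})$. This gives the lower bound $c\min(1,\rho_0)$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:fixed} and Remark~\ref{rem:weights}}

\begin{proof}
For fixed $K$ and $\kappa$, $\rho_1\asymp t/N+\{t/(MN^2)\}^\gamma\le\rho_0$. The equality in (\ref{fixed}) follows from $1/\gamma=2+d/(2s)$.

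For the remark, take the kernels $1\pm\theta g_v$, with $v$ uniform and $D$ the largest admissible value. Whatever the weights, Lemma~\ref{lem:known} applies with $|y_{li}|\le\theta$ and bounds the divergence by $C\min(N\theta^2,MN^2\theta^{4+d/s})$. If $\theta^2$ is a small multiple of (\ref{fixed}), this is less than the bound in (\ref{need}). The rejection probability, averaged over $v$, is then less than $1/2$. Average also over the weights, and choose $v$ to minimize the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt}}

Return to the basis of Section~\ref{sec:proc}. We have $|\phi_k|\le CD^{1/2}$, and at most $C$ basis functions are nonzero at any point. By Taylor's theorem, each member of $\mathcal H$ lies within $CD^{-s/d}$ of their span.

Put $p=2M$ and write $Y_h=\Theta+\Xi_h$, where $\Theta=EY_h$. The matrices $\Xi_h$ are independent and have independent rows. Each row has covariance at most $bI$, because $\int(y^\T\phi)^2f\le b\|y\|^2$ when $f\le b$. Let $\sigma_k(\cdot)$ denote the $k$th singular value.

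The first lemma is deterministic. Its bound does not involve the largest singular value of $\Theta$.

\begin{lemma}\label{lem:pert}
Let $\Theta$, $\Xi_1$ and $\Xi_2$ be any matrices of equal size. Let $U$ project onto the row space of $\Theta$, and let $Q$ project onto the leading $r$ left singular vectors of $A=(\Theta+\Xi_1)(\Theta+\Xi_2)^\T$. With $\zeta=\max(\|\Xi_1U\|,\|\Xi_2U\|)$,
\[
\|(I-Q)\Theta\|^2\le C\{\sigma_{r+1}(\Theta)^2+\zeta^2+\|\Xi_1\Xi_2^\T\|\}.
\]
\end{lemma}

\begin{proof}
Put $A_h=\Theta+\Xi_hU$. Then $A=A_1A_2^\T+\Xi_1(I-U)\Xi_2^\T$, and the last term has norm at most $\|\Xi_1\Xi_2^\T\|+\zeta^2$. Let $V$ project onto the leading $r$ right singular vectors of $\Theta$. The matrix $A_1VA_2^\T$ has rank at most $r$, and $\|A_h(I-V)\|\le\sigma_{r+1}(\Theta)+\zeta$. Hence
\[
\sigma_{r+1}(A)\le\{\sigma_{r+1}(\Theta)+\zeta\}^2+\|\Xi_1\Xi_2^\T\|+\zeta^2.
\]
Let $x$ be a unit vector with $Qx=0$, and put $y=\|\Theta^\T x\|$. Since $\Theta^\T x$ lies in the range of $U$,
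\[
\sigma_{r+1}(A)\ge x^\T Ax\ge y^2-2y\zeta-\|\Xi_1\Xi_2^\T\|\ge y^2/2-2\zeta^2-\|\Xi_1\Xi_2^\T\|.
\]
Combine the two displays.
\end{proof}

The next lemma bounds the noise. It allows $D$ to exceed $Mn$, in which case most cubes contain no observation from any variable. Put $\ell=\log(2D+1)$ and assume
\begin{equation}\label{side}
\ell^8\le n,\qquad\ell^8D\le n^2p.
\end{equation}

\begin{lemma}\label{lem:noise}
Assume (\ref{side}), and let $U$ be a fixed orthogonal projection of rank at most $\min(p,D)$. If $p<D$, then $(E\|\Xi_1U\|)^2+E\|\Xi_1\Xi_2^\T\|\le C(pD)^{1/2}$. If $D\le p$, then $(E\|U\Xi_1\|)^2+E\|\Xi_1^\T\Xi_2\|\le C(pD)^{1/2}$.
\end{lemma}

\begin{proof}
We use the edge universality bound of \citet[\S2.2.1]{BvH}, applied to the self-adjoint dilation. Let $X$ be a sum of independent centred $d_1\times d_2$ matrices, each of norm at most $R_0$. Let $X_G$ be the centred Gaussian matrix whose entries have the same covariance as those of $X$. Then
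\[
E\|X\|\le E\|X_G\|+C\big(\sigma_*\ell_0^{1/2}+R_0^{1/3}\sigma^{2/3}\ell_0^{2/3}+R_0\ell_0\big),
\]
where $\ell_0=\log(d_1+d_2)$, $\sigma^2=\max(\|EXX^\T\|,\|EX^\T X\|)$, and $\sigma_*^2$ is the supremum of $E(x^\T Xy)^2$ over unit vectors.

Apply this to $X=A_1\Xi_hA_2$, where $A_1$ is a fixed $d_1\times p$ matrix and $A_2$ is a fixed $D\times d_2$ matrix. There is one summand for each observation, so we may take $R_0=2n^{-1/2}\|A_1\|\sup_x\|A_2^\T\phi(x)\|$. The bound on the row covariances gives $\sigma_*^2\le b\|A_1\|^2\|A_2\|^2$ and $\sigma^2\le b(d_1+d_2)\|A_1\|^2\|A_2\|^2$.

Adding an independent Gaussian matrix to $X_G$ produces $b^{1/2}A_1WA_2$, where $W$ has independent standard normal entries. By Jensen's inequality and rotation invariance, $E\|X_G\|$ is at most $b^{1/2}\|A_1\|\|A_2\|$ times the expected norm of a standard Gaussian $d_1\times d_2$ matrix, which is at most $d_1^{1/2}+d_2^{1/2}$. Since $R_0^{1/3}\sigma^{2/3}\ell_0^{2/3}\le\sigma+R_0\ell_0^2$, we obtain
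\begin{equation}\label{chevet}
E\|A_1\Xi_hA_2\|\le C\|A_1\|\Big\{(d_1+d_2)^{1/2}\|A_2\|+n^{-1/2}\ell_0^2\sup_x\|A_2^\T\phi(x)\|\Big\}.
\end{equation}

Suppose that $p<D$. Take $A_1=I$, and let the columns of $A_2$ be an orthonormal basis of the range of $U$. Then (\ref{chevet}) and (\ref{side}) give $(E\|\Xi_1U\|)^2\le C(p+\ell^4D/n)\le C(pD)^{1/2}$. Taking $A_2=I$ gives $E\|\Xi_2\|\le CD^{1/2}$.

The matrix Bernstein inequality \citep[Theorem 1.6]{Tropp} states, in the notation above, that $\pr(\|X\|\ge y)\le(d_1+d_2)\exp\{-y^2/(2\sigma^2+2R_0y/3)\}$. For a column of $\Xi_2$ we have $\sigma^2\le bp$ and $R_0\le C(D/n)^{1/2}$. A union bound over the columns yields
\[
E\sup_x\|\Xi_2\phi(x)\|\le CD^{1/2}E\max_k\|\Xi_2e_k\|\le CD^{1/2}\{(p\ell)^{1/2}+\ell(D/n)^{1/2}\}.
\]
Now apply (\ref{chevet}) conditionally on $\Xi_2$, with $A_1=I$ and $A_2=\Xi_2^\T$. By (\ref{side}),
\[
E\|\Xi_1\Xi_2^\T\|\le C\{(pD)^{1/2}(1+\ell^{5/2}n^{-1/2})+\ell^3D/n\}\le C(pD)^{1/2}.
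\]

Suppose that $D\le p$. For $d_1\le D$ and $A_2=I$, (\ref{chevet}) and (\ref{side}) give $E\|A_1\Xi_h\|\le CD^{1/2}\|A_1\|$. Thus $E\|U\Xi_1\|\le CD^{1/2}$ and, by conditioning, $E\|\Xi_1^\T\Xi_2\|\le CD^{1/2}E\|\Xi_1\|$. Finally, $E\|\Xi_1\|\le C\{p^{1/2}+\log^2(2p)(D/n)^{1/2}\}\le Cp^{1/2}$, because $\log^4(2p)\le C\ell^4p/D$.
\end{proof}

Let $\delta=E\hat\delta_m=n^{1/2}\int\phi\Delta_m$ and $L=\|\delta\|^2$. The next lemma shows that $P$ can retain enough of $\delta$ for testing even when it loses most of $\delta$.

\begin{lemma}\label{lem:dict}
Assume (\ref{approx}), (\ref{side}) and $K\le r<D$, and put $\Omega=n\eta^2+\kappa(D/M)^{1/2}$. With probability at least $1-\beta/3$,
\begin{equation}\label{loss}
\|(I-P)\delta\|^2\le C(\Omega+\kappa D/M),
\end{equation}
and, if $L\ge C\Omega$,
\begin{equation}\label{keep}
\|P\delta\|^2\ge c\min\{L,\ L^2M/(\kappa D)\}.
\end{equation}
\end{lemma}

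\begin{proof}
Taking basis coefficients is a contraction. Hence (\ref{approx}) gives $\delta=\Theta^\T a+e$ with $\|e\|^2\le n\eta^2$, and $\sigma_{r+1}(\Theta)^2\le nM\eta^2/\kappa$.

If $D\le p$, apply Lemma~\ref{lem:pert} to the transposed matrices. With Lemma~\ref{lem:noise} and Markov's inequality, it gives $\|(I-P)\Theta^\T\|^2\|a\|^2\le C\Omega$ with probability at least $1-\beta/3$. Then $\|(I-P)\delta\|^2\le C\Omega$, which implies both claims.

If $p<D$, the same lemmas give $\|(I-Q)\Theta\|^2\|a\|^2\le C\Omega$ with probability at least $1-\beta/6$. This is trivial when $r\ge p$, since then $Q=I$. The vector $y=Y_3^\T Qa$ lies in the range of $P$, and
\[
y=\delta+e'+\Xi_3^\T Qa,\qquad e'=-e-\Theta^\T(I-Q)a,\qquad\|e'\|^2\le C\Omega.
\]
Given the first two folds, $\Xi_3^\T Qa$ has mean zero and covariance at most $(b\kappa/M)I$. With conditional probability at least $1-\beta/6$, therefore,
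\[
\|\Xi_3^\T Qa\|^2\le C\kappa D/M,\qquad(\delta^\T\Xi_3^\T Qa)^2\le C\kappa L/M\le C\Omega L.
\]
Now (\ref{loss}) follows from $\|(I-P)\delta\|\le\|y-\delta\|$. If $L\ge C\Omega$ with $C$ large, then $\delta^\T y\ge L/2$ and $\|y\|^2\le C(L+\kappa D/M)$. Since $\|P\delta\|\ge\delta^\T y/\|y\|$, this gives (\ref{keep}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Write $C_*$ for the constant in the hypothesis. It will be chosen large, and no other constant depends on it. Let $\rho=\rho_0(t)$ and $\eta=0$ in case (a), and let $\rho=\rho_1(t)$ in case (b). In both cases
\begin{equation}\label{rholow}
\rho\ge\max\{1/N,(MN^2)^{-\gamma}\}.
\end{equation}
Since $\|\Delta_m\|\le R$, the hypothesis forces $\rho\le1$ and $N\ge C_*/R^2$. We may therefore assume that $N$ is large.

\emph{Choice of resolution and rank.} Take the least $j$ with $2^{jd}\ge\rho^{-d/(2s)}$. Let $r=2^k$ be the least power of two that is at least $D$ in case (a), or at least $\min(K,D)$ in case (b). By (\ref{rholow}), $D\le CN^{d/(2s)}$ and $D\le C(MN^2)^{d/(4s+d)}$. Hence $\ell\le C\log N$ and $n^2p/D\ge cN^{8s/(4s+d)}$, so (\ref{side}) holds. Also $(j,k)$ belongs to the grid defining $B_m$, and $\log(1/\omega_{jk})\le C\log\log N$.

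\emph{Signal retained by $P$.} The squared approximation error of $\Delta_m$ is at most $C\rho$, so $L\ge cC_*N(\rho+\eta^2)$. From $D\asymp\rho^{-d/(2s)}$ and $1/\gamma=2+d/(2s)$ we get $N^2\rho^2\ge cDt$ in case (a) and $N^2\rho^2\ge c\kappa(\kappa+t)D/M$ in case (b). Let $L'=\|P\delta\|^2$, and let $r'$ be the rank of $P$. We claim that, with probability at least $1-\beta/3$,
\begin{equation}\label{signal}
L'\ge cC_*\{t+(r't)^{1/2}\}.
\end{equation}
In case (a) this is immediate, as $P=I$. In case (b) we have $r'\le2K$, and the claim is again immediate if $r\ge D$. Otherwise $K\le r<D$ and $L\ge cC_*\Omega$, so (\ref{keep}) applies. The claim then follows from $L\ge cC_*\{t+(Kt)^{1/2}\}$ and
\[
L^2M/(\kappa D)\ge cC_*^2(\kappa+t)\ge cC_*^2\{t+(Kt)^{1/2}\},
\]
where the last step uses $K\le\kappa$.

\emph{The last two folds.} Put $g=P\hat\delta_m$. The vector $\hat\delta_m-\delta$ is independent of $P$ and has covariance at most $2bI$. With conditional probability at least $1-\beta/3$, therefore, $\delta^\T g\ge L'-C(L')^{1/2}$ and $\|g\|^2\le C(L'+r')$. Together with (\ref{signal}), these give
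\[
\delta^\T g/\|g\|\ge cL'/(L'+r')^{1/2}\ge c(C_*t)^{1/2}.
\]
Given the first four folds, the $z_u$ are independent with $Ez_u=\delta^\T g/n$ and $Ez_u^2\le4b\|g\|^2/n$. With conditional probability at least $1-\beta/3$, we thus have $\sum_uz_u\ge\delta^\T g-C\|g\|$ and $\|z\|\le C\|g\|$. On the intersection of the three events, $T=\sum_uz_u/\|z\|$ satisfies $T^2\ge cC_*t$.

Since $1+\tanh x=e^x/\cosh x\ge\exp(x-x^2/2)$,
\[
B_m(j,r)\ge\int\exp(\nu T-\nu^2/2)\varphi(\nu)\,d\nu=2^{-1/2}\exp(T^2/4).
\]
For large $C_*$ this exceeds $1/\alpha$ when $t=\log(1/\alpha)$, and exceeds $1/(\alpha\omega_{jk})$ when $t=\log(\alpha^{-1}\log N)$. As $B_m\ge\omega_{jk}B_m(j,r)$, both assertions follow.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:random}}

\begin{proof}
We use regularized leverage scores, as in kernel ridge regression \citep{Bach}. Put $\mu=(\eta_K^2+1/N)/K$, and choose a $K$-dimensional subspace $V$ whose mean squared distance from $f\sim G$ is at most $K\mu$.

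Fix $i$. The $M$ densities $f_m^{(i)}$ and $f_l^{(0)}$, $l\ne m$, are independent draws from $G$. Let $\Sigma'$ be the average of $f\otimes f$ over them. Then $\Sigma'\le\Sigma$, so by exchangeability
\begin{align*}
E\langle f_m^{(i)},(\Sigma+\mu I)^{-1}f_m^{(i)}\rangle&\le E\tr\{\Sigma'(\Sigma'+\mu I)^{-1}\}\\
&\le K+\mu^{-1}E\sum_{k>K}\lambda_k(\Sigma')\le2K.
\end{align*}
The last step holds because the sum is at most the trace of $\Sigma'$ on the orthogonal complement of $V$. Consequently $E\langle\Delta_m,(\Sigma+\mu I)^{-1}\Delta_m\rangle\le8K$. Similarly $E\lambda_{2K+1}\le K^{-1}E\sum_{k>K}\lambda_k\le2\mu$.

Put $\kappa=16K/\beta$. With probability at least $1-\beta$ we have $\lambda_{2K+1}\le4\mu/\beta$ and, by the ridge regression identity,
\[
\min_a\big(M\|a\|^2+\mu^{-1}\|\Delta_m-\F a\|^2\big)=\langle\Delta_m,(\Sigma+\mu I)^{-1}\Delta_m\rangle\le\kappa.
\]
On this event (\ref{approx}) holds with $2K$ in place of $K$ and with $\eta^2=4\kappa\mu/\beta\le C(\eta_K^2+1/N)$. These substitutions change $\rho_1$ by at most a constant factor, and $1/N\le\rho_1$. Apply Theorem~\ref{thm:adapt}(b) conditionally on the densities.
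\end{proof}

\subsection{Proof of Corollary~\ref{cor:fdr}}

\begin{proof}
Constants may now depend on $K$, $\kappa$ and $q$. For the upper bound put $\alpha=qS/(2M)$, so that $\log(1/\alpha)\asymp t$. By Theorem~\ref{thm:adapt}, at the stated separation there is a pair $(j,r)$ for which each non-null variable has $B_m(j,r)\ge1/\alpha$ with probability at least $1-\beta/3$. With probability at least $1-2\beta/3$, at least $S/2$ of them reach this threshold. In that case the rule of Proposition~\ref{prop:valid} discovers every variable that reaches it. The expected proportion missed is therefore at most $\beta$.

For the lower bound use (\ref{array}), with all $\xi_l=1$ and $v$ uniform. From the candidates form $S$ disjoint blocks of size $M_0=\lfloor M/(2S)\rfloor\ge8$. In each block choose one variable uniformly and independently, and add $\theta g_v$ to its density in group 1. The leverage calculation after (\ref{array}) uses only group 0, so it still applies.

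Suppose that a rule makes $S_1$ true and $S_0$ false discoveries. In at least $(S_1-S_0)_+$ blocks it discovers the chosen variable and no other. Because $\min(1,S_0/S)\le2S_0/(S_0+S)$, the expected proportion of such blocks is at least $1-\beta-2q\ge1/2$. So in some block the chosen variable is identified with probability at least $1/2$.

By Fano's inequality, the mutual information between that choice and the data, given the choices in the other blocks, is at least $\frac12\log(M_0/4)\ge ct$. This information is at most the average divergence from the law in which the whole block is null. By Lemma~\ref{lem:known}, that divergence is at most $C\min(N\theta^2,MN^2\theta^{4+d/s})$. This is a contradiction when $\theta^2$ is a small multiple of (\ref{fixed}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

\begin{proof}
Write $f_+=f_m^{(0)}+f_m^{(1)}$. Regularity gives $\chi_m^2\asymp\|\Delta_m\|^2$ and
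\begin{equation}\label{chi}
\chi_m^2=2-4\int f_m^{(0)}f_m^{(1)}/f_+\le2-2/b.
\end{equation}

(a) Choose $\xi=\xi_N\to0$ so slowly that $\xi\ge1/\log N$, $\xi t\to\infty$ and $\xi^{-1-d/(2s)}M_*/M\to0$. Use four training folds of size $n=\lceil\xi N\rceil$, and put all remaining subjects in the fifth. Take $r=K$ and the least $j$ with $2^{jd}\ge\{N/(\xi t)\}^{d/(2s)}$. Then $D\to\infty$, $\ell=O(\log N)$ and $1+D/M=o(\xi t)=o(n)$, so (\ref{side}) holds eventually. Inequality (\ref{loss}) is available for every $\beta$, and $E\|P(\hat\delta_m-\delta)\|^2\le2bK$. Hence
\[
\|w_m-\Delta_m\|^2=O_p\{\xi t/N+(1+D/M)/n\}=o_p(t/N)=o_p(\chi_m^2).
\]

Let $\hat f_+$ be the sum of the two histograms of variable $m$ in the fourth fold, on a regular grid with of order $n^{1/2}$ cubes, truncated below at $2/b$. By Bernstein's inequality and the equicontinuity of $\mathcal H$, $\sup|\hat f_+-f_+|=o_p(1)$. Thus $w=w_m/\hat f_+$ satisfies $\|w-\Delta_m/f_+\|=o_p(\chi_m)$.

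On the fifth fold put $z_u=w(x_{mu}^{(1)})-w(x_{mu}^{(0)})$, and reject if $B=\prod_u(1+\tanh z_u)\ge1/\alpha$. The size is at most $\alpha$, as in Proposition~\ref{prop:valid}. Under the alternative, conditionally on the training folds,
\[
Ez_u=\int w\Delta_m=\chi_m^2\{1+o_p(1)\},\qquad
Ez_u^2\le\int w^2f_++\tfrac12(Ez_u)^2=\chi_m^2\{1+\chi_m^2/2+o_p(1)\}.
\]
We have $\log B=\sum_u(z_u-\log\cosh z_u)$ and $0\le\log\cosh z\le\min(|z|,z^2/2)$. So $\log B$ has conditional variance $O_p(N\chi_m^2)$ and conditional mean at least
\[
\tfrac12N\chi_m^2\{1-\chi_m^2/2-o_p(1)\}.
\]
This exceeds $t$ by a fixed multiple of $N\chi_m^2$ with probability tending to one. When $\chi_m^2\le\tau/4$, that follows from $N\chi_m^2\ge(2+\tau)t$. Otherwise it follows from (\ref{chi}) and $t=o(N)$. Since $N\chi_m^2\to\infty$, Chebyshev's inequality shows that the power tends to one.

(b) Replace both densities of variable $m$ by $f_+/2$. The resulting array lies in $\mathcal P_K$ and satisfies $H_{0m}$. With $g=\Delta_m/f_+$, the log likelihood ratio of the original array to this one is
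\[
\Lambda=\sum_{u=1}^N\big[\log\{1+g(x_{mu}^{(1)})\}+\log\{1-g(x_{mu}^{(0)})\}\big].
\]
As $\|\Delta_m\|\to0$ and $\mathcal H$ is equicontinuous, $\sup|g|\to0$. Under the original array, therefore,
\[
E\Lambda=\frac N2\int f_+\{(1+g)\log(1+g)+(1-g)\log(1-g)\}=\tfrac12N\chi_m^2\{1+o(1)\},
\]
and $\operatorname{var}(\Lambda)=O(N\chi_m^2)=O(t)$. The power of any test of size $\alpha$ is at most
\[
\alpha e^{(1-\tau/4)t}+\pr\{\Lambda>(1-\tau/4)t\},
\]
and both terms tend to zero.

(c) The alternatives built from (\ref{array}) are regular. The third quantity in (\ref{four}) is at least $(t/N)(M_*/M)^\gamma$. Hence every rule of level $\alpha$ has power less than $1/2$ at one of these alternatives with $\chi_m^2\ge c\min\{1,(t/N)(M_*/M)^\gamma\}$. Since $N/t\to\infty$ and $M_*/M\to\infty$, this gives $N\chi_m^2/t\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arias-Castro et al.(2018)]{APS}
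Arias-Castro, E., Pelletier, B. \& Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. \emph{J. Nonparam. Statist.} \textbf{30}, 448--471.

\bibitem[Autin \& Pouet(2009)]{AP}
Autin, F. \& Pouet, C. (2009). Tests on components of density mixtures. arXiv:0912.0786.

\bibitem[Bach(2013)]{Bach}
Bach, F. (2013). Sharp analysis of low-rank kernel matrix approximations. In \emph{Proc. 26th Conf. Learning Theory}.

\bibitem[Brailovskaya \& van Handel(2024)]{BvH}
Brailovskaya, T. \& van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} \textbf{34}. arXiv:2201.05142.

\bibitem[Cai et al.(2026)]{CCK}
Cai, T. T., Chakraborty, A. \& Kpotufe, S. (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

\bibitem[Cai \& Zhang(2018)]{CZ}
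Cai, T. T. \& Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.} \textbf{46}, 60--89.

\bibitem[Cand\`es \& Recht(2009)]{CR}
Cand\`es, E. J. \& Recht, B. (2009). Exact matrix completion via convex optimization. \emph{Found. Comput. Math.} \textbf{9}, 717--772.

\bibitem[Efron(1969)]{Efron}
Efron, B. (1969). Student's $t$-test under symmetry conditions. \emph{J. Am. Statist. Assoc.} \textbf{64}, 1278--1302.

\bibitem[Fan et al.(2026)]{FKS}
Fan, J., Ke, Z. T. \& Shi, Z. (2026). Optimal demixing of nonparametric densities. arXiv:2603.27457.

\bibitem[Florescu \& Perkins(2016)]{FP}
Florescu, L. \& Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. In \emph{Proc. 29th Conf. Learning Theory}.

\bibitem[Gerber et al.(2023)]{GHP}
Gerber, P. R., Han, Y. \& Polyanskiy, Y. (2023). Minimax optimal testing by classification. In \emph{Proc. 36th Conf. Learning Theory}.

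\bibitem[Gerber \& Polyanskiy(2024)]{GP}
Gerber, P. R. \& Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. \emph{IEEE Trans. Info. Theory} \textbf{70}. arXiv:2211.01126.

\bibitem[Holmes et al.(2015)]{Holmes}
Holmes, C. C., Caron, F., Griffin, J. E. \& Stephens, D. A. (2015). Two-sample Bayesian nonparametric hypothesis testing. \emph{Bayesian Anal.} \textbf{10}, 297--320.

\bibitem[Ingster(1987)]{Ingster}
Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. \emph{Theory Prob. Appl.} \textbf{31}, 333--337.

\bibitem[Kim et al.(2022)]{KBW}
Kim, I., Balakrishnan, S. \& Wasserman, L. (2022). Minimax optimality of permutation tests. \emph{Ann. Statist.} \textbf{50}, 225--251.

\bibitem[Kim \& Ramdas(2024)]{KR}
Kim, I. \& Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} \textbf{30}, 683--711.

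\bibitem[Liu et al.(2021)]{Liu}
Liu, F., Xu, W., Lu, J. \& Sutherland, D. J. (2021). Meta two-sample testing: learning kernels for testing with limited data. In \emph{Adv. Neural Info. Proces. Syst.} \textbf{34}.

\bibitem[Lock \& Dunson(2015)]{LD}
Lock, E. F. \& Dunson, D. B. (2015). Shared kernel Bayesian screening. \emph{Biometrika} \textbf{102}, 829--842.

\bibitem[Ma \& Wong(2011)]{MW}
Ma, L. \& Wong, W. H. (2011). Coupling optional P\'olya trees and the two sample problem. \emph{J. Am. Statist. Assoc.} \textbf{106}, 1553--1565.

\bibitem[Perry et al.(2018)]{PWBM}
Perry, A., Wein, A. S., Bandeira, A. S. \& Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} \textbf{46}, 2416--2451.

\bibitem[Shekhar et al.(2022)]{SKR}
Shekhar, S., Kim, I. \& Ramdas, A. (2022). A permutation-free kernel two-sample test. In \emph{Adv. Neural Info. Proces. Syst.} \textbf{35}.

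\bibitem[Spokoiny(1996)]{Spok}
Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} \textbf{24}, 2477--2498.

\bibitem[Tropp(2012)]{Tropp}
Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} \textbf{12}, 389--434.

\bibitem[Wang \& Ramdas(2022)]{WR}
Wang, R. \& Ramdas, A. (2022). False discovery rate control with e-values. \emph{J. R. Statist. Soc. B} \textbf{84}, 822--852.

\end{thebibliography}

\end{document}
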